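\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}

\title{On the divergence of the Jeffreys-rule posterior in Student-$t$ regression and a reversal of Bartlett's paradox under $g$-priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Student-$t$ regression with $n$ observations, $1\le p<n$ covariates and unknown degrees of freedom $\nu\in(0,\infty)$, the Jeffreys-rule posterior is known to be improper. The Jeffreys-rule prior is the increasing limit of rescaled $g$-priors, and we determine how fast the normalizing constant diverges along this limit. We prove a lower bound for every full-rank design and every nonzero response. For fixed $n$ and almost every response, its order $g^{p/2}(\log g)^{-(n-p+1/2)}$ is exact. Bartlett's paradox is therefore reversed: as $g\to\infty$, the Bayes factor between two such models favours the \emph{larger} one without bound. We also let $n$ and $g$ tend to infinity together, with $p/n$ bounded away from one, a true Student-$t$ model of finite variance and a bounded mean square signal. The posterior of the scale and of $\nu$ is then consistent below the threshold $p\log g=2n\log\log g$, and collapses to zero above it. The results also cover the independence Jeffreys and gamma priors for $\nu$.
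\end{abstract}

\section{Introduction}\label{SecIntro}

Student-$t$ errors are a standard way of protecting a regression analysis against outliers, but they require a prior for the degrees of freedom $\nu$. Two such priors were derived by \citet{FFM08}, from the Jeffreys rule and from its independence variant. \citet{VS13} found that the first has no proper posterior \citep[see also][]{FFM14}. With $n$ observations and $p$ covariates, the power of the scale $\sigma$ in that prior is incompatible with any prior mass on $\nu\le p/(n-p)$. They also suggested that posterior draws may easily fall in this range when $n$ is small. The underlying singularity of the likelihood, at coefficients that fit some observations exactly, was studied by \citet{FS99}. Further propriety results are given by \citet{HSH21} for a class containing the reference priors, and by \citet{GH23} for fixed $\nu$. These results concern whether a normalizing constant is finite. They do not give its rate of divergence when it is not.

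The rate matters because the Jeffreys-rule prior is the limit, as $g\to\infty$, of the widely used conjugate $g$-prior of \citet{Z86}, for which the posterior does exist. Under normal errors, \citet{MRG19} use this connection to explain why conjugate priors underestimate the error variance in high dimensions. In the normal case the limiting posterior is proper and the marginal likelihood has order $g^{-p/2}$. A large $g$ thus selects the smallest model, which is the paradox of \citet{B57} and \citet{L57}.

This article shows how far the impropriety theorem of \citet{VS13} can be strengthened. We prove a non-asymptotic lower bound on the marginal likelihood, and show that it is attained in two regimes. For a fixed generic sample and either Jeffreys prior for $\nu$, the marginal likelihood has order $(\log g)^{-(n-p+1/2)}$. Among models with $1\le p<n$, a large $g$ now selects the largest. For growing samples, under the conditions of Section \ref{SecLarge}, the usual penalty $\frac p2\log g$ is replaced by
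\[
\min\left\{\tfrac p2\log g,\ (n-p)\log\log g\right\}.
\]
At the crossover, the posterior moves into the range $\nu<p/(n-p)$ identified by Vallejos and Steel. With the unit information choice $g=n$ \citep{KW95}, this happens with $o(n)$ covariates, even if the model is correct. We are not aware of earlier results on these rates, on the reversal or on the threshold.

Section \ref{SecModel} sets out the model and the priors. The lower bound and its sharpness for fixed samples are the subject of Section \ref{SecRate}. Section \ref{SecLarge} deals with large samples, and Section \ref{SecConclusion} contains some final comments.

\section{Student-$t$ regression with conjugate priors}\label{SecModel}

Consider the model
\begin{equation}\label{model}
Y_i=x_i'\beta+\sigma\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $X=(x_1,\ldots,x_n)'$ is an $n\times p$ matrix of rank $p$, with $1\le p<n$. The $\epsilon_i$ are independent Student-$t$ variables with $\nu$ degrees of freedom. Thus $\epsilon_i=Z_i/\sqrt{\lambda_i}$, where $Z_i$ is standard normal and $\lambda_i$ is an independent gamma variable with shape and rate $\nu/2$. The Jeffreys-rule prior for $(\beta,\sigma,\nu)$ is proportional to $\sigma^{-p-1}\pi^J(\nu)$ and the independence Jeffreys prior to $\sigma^{-1}\pi^I(\nu)$. Here
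\[
\pi^I(\nu)\propto\sqrt{\frac{\nu}{\nu+3}}\sqrt{\Psi'\Big(\frac\nu2\Big)-\Psi'\Big(\frac{\nu+1}2\Big)-\frac{2(\nu+3)}{\nu(\nu+1)^2}},
\qquad
\pi^J(\nu)\propto\Big(\frac{\nu+1}{\nu+3}\Big)^{p/2}\pi^I(\nu)
\]
are probability densities \citep{FFM08}, and $\Psi'$ is the trigamma function. We study the prior
\begin{equation}\label{prior}
\beta\mid\sigma,\nu\sim N_p\big(0,g\sigma^2(X'X)^{-1}\big),\qquad \pi(\sigma,\nu)=\sigma^{-1}\pi(\nu),\qquad g\ge e^2 .
\end{equation}

Let $\pi_0$ be a fixed, continuous and positive probability density on $(0,\infty)$ such that $\nu^{1-\alpha}\pi_0(\nu)$ has a finite positive limit as $\nu\to0$, for some $\alpha>0$. This allows gamma densities, including the exponential prior of \citet{G93}. It also allows $\pi^I$, with $\alpha=1/2$, since $\Psi'(\nu/2)\sim4/\nu^2$. Throughout, either $\pi=\pi_0$, or $\pi=\pi^J$ and $\pi_0=\pi^I$. In both cases $\pi\ge3^{-p/2}\pi_0$, and for fixed $p$ the function $\nu^{1-\alpha}\pi(\nu)$ has a finite positive limit at zero.

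Let $Q=(q_1,\ldots,q_n)'$ have orthonormal columns with the same span as those of $X$, and define $b$ by $Qb=X\beta$. A set used as a subscript selects rows. Write
\[
L=\tfrac12\log g,\qquad \tau=\sigma e^{L},\qquad r_i=r_i(b)=y_i-q_i'b .
\]
Let $\phi_\tau$ be the $N_p(0,\tau^2I)$ density and $f_{\nu,\sigma}$ the density of $\sigma\epsilon_i$. The marginal likelihoods are
\begin{gather*}
M(y|\sigma,\nu)=\int_{\R^p}\phi_\tau(b)\prod_{i=1}^nf_{\nu,\sigma}(r_i)\,db,\\
m_g(y|\nu)=\int_0^\infty M(y|\sigma,\nu)\frac{d\sigma}{\sigma},\qquad
m_g(y)=\int_0^\infty m_g(y|\nu)\pi(\nu)\,d\nu .
\end{gather*}
Since $M(\cdot|\sigma,\nu)$ is a scale family, $m_g$ is homogeneous of degree $-n$ and integrates to one over $\{1\le\|y\|\le e\}$. The posterior under (\ref{prior}) therefore exists for almost every $y$. On the other hand,
\begin{equation}\label{Zg}
Z_g(y)=(2\pi g)^{p/2}m_g(y)=\iiint e^{-\|b\|^2/(2g\sigma^2)}\prod_{i=1}^nf_{\nu,\sigma}(r_i)\,\frac{\pi(\nu)}{\sigma^{p+1}}\,db\,d\sigma\,d\nu
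\end{equation}
increases with $g$. When $\pi=\pi^J$, its limit is the normalizing constant of the Jeffreys-rule posterior. The result of \citet{VS13} for this prior is thus equivalent to $Z_g(y)\to\infty$.

We shall need a few facts about the density
\begin{equation}\label{density}
f_{\nu,\sigma}(r)=c_\nu\sigma^\nu(r^2+\nu\sigma^2)^{-\frac{\nu+1}2},\qquad
c_\nu=\frac{\nu^{\nu/2}\,\Gamma(\frac{\nu+1}2)}{\sqrt\pi\,\Gamma(\frac\nu2)}\sim\frac\nu2\quad(\nu\to0).
\end{equation}
The mixture representation and unimodality give $f_{\nu,\sigma}(r)\le\min\{1/\sigma,1/|r|\}$. Bounding $Z_i^2$ by a $\chi^2_2$ variable gives $P(|\epsilon_i|>x)\le(1+x^2/\nu)^{-\nu/2}$, which decreases in $\nu$. Hence, for $r>0$,
\begin{equation}\label{tail}
P(|\sigma\epsilon_i|>r)\le\big(\sqrt{\nu'}\,\sigma/r\big)^{\nu'}\qquad\text{whenever }\nu\ge\nu'>0 .
\end{equation}
From (\ref{density}), (\ref{tail}) and $rf_{\nu,\sigma}(r)\le P(|\sigma\epsilon_i|>r/2)$ we obtain, with an absolute constant $C$,
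\begin{equation}\label{fbound}
rf_{\nu,\sigma}(r)\le\begin{cases}C\nu(\sigma/r)^\nu,&\nu\le1,\\ 2\sigma/r,&\nu\ge1,\end{cases}
\qquad\text{and so}\qquad
\sup_{\nu>0}\,rf_{\nu,\sigma}(r)\le\frac{C}{\log(r/\sigma)}\quad(\sigma<r).
\end{equation}
Below, $c$ and $C$ are positive constants whose values may change between occurrences. The symbol $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity.

\section{Rate of divergence}\label{SecRate}

The first result involves no assumption on the design beyond its rank. It is stated relative to $m_0(y)=\Gamma(n/2)/(2\pi^{n/2}\|y\|^n)$, the marginal likelihood of a normal model without covariates.

\begin{theorem}\label{ThLower}
For every $X$ of rank $p$, every $y\ne0$, every $g\ge e^2$ and every integer $0\le j\le n$,
\begin{align}
m_g(y|\nu)&\ge c^n\,m_0(y)\max\left\{e^{-pL},\ \Big(\frac{j+1}n\Big)^ne^{-\nu(n-p+j)L}\right\},\label{lower1}\\
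m_g(y)&\ge c^n\,m_0(y)\max\left\{e^{-pL},\ \Big(\frac{j+1}n\Big)^nL^{-(n-p+j+\alpha)}\right\}.\label{lower2}
\end{align}
The constant $c$ depends only on $\nu$ in (\ref{lower1}) and only on $\pi_0$ in (\ref{lower2}).
\end{theorem}

\begin{proof}
Given $\sigma$ and the $\lambda_i$, the response is $N_n(0,\sigma^2\Sigma)$ with $\Sigma=gQQ'+\mathrm{diag}(1/\lambda_i)$. Integration over $\sigma$ gives
\begin{equation}\label{angular}
\frac{m_g(y|\nu)}{m_0(y)}=\E\left[(\det\Sigma)^{-1/2}\left(\frac{y'\Sigma^{-1}y}{y'y}\right)^{-n/2}\right].
\end{equation}
If all the $\lambda_i$ lie in $[1/2,1]$, then $\Sigma\succeq I$ and $\det\Sigma\le2^ng^p$. This event has probability at least $c^n$, uniformly for $\nu$ in a compact subset of $(0,\infty)$. This proves the first bound in (\ref{lower1}), and integration over $\nu\in[1,2]$ proves the first bound in (\ref{lower2}).

For the second bounds, put $k=\max\{p-j,0\}$ and $\theta=(j+1)/(4n)\le1$. We claim that some set $S$ of $k$ rows satisfies
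\begin{equation}\label{RI}
\|Q_S'z\|\ge\theta\|z\|\qquad\text{for all }z\in\R^S .
\end{equation}
This is trivial if $k=0$. If $k=p$, choose $S$ to maximize $|\det Q_S|$. By Cramer's rule the entries of $QQ_S^{-1}$ are at most one in absolute value, so $\|Q_S^{-1}\|=\|QQ_S^{-1}\|\le n$ and (\ref{RI}) holds.

For $0<k<p$ we use the restricted invertibility theorem of \citet{BT87}, in the form given by \citet[Theorem 2]{SS12}. It states that if $\sum_{i=1}^nq_iq_i'=I_p$ and $0<a<1$, then there is a set $S$ of $\lfloor a^2p\rfloor$ rows with $\|Q_S'z\|\ge(1-a)\sqrt{p/n}\,\|z\|$ for all $z$. With $a^2=k/p$ the factor equals $(\sqrt p-\sqrt k)/\sqrt n\ge j/(2n)\ge\theta$, which proves the claim.

For $z\in\R^n$, (\ref{RI}) gives $\|Q'z\|\ge\theta\|z_S\|-\|z_{S^c}\|$. Therefore
\[
\theta^2\|z\|^2\le\big(\|Q'z\|+2\|z_{S^c}\|\big)^2\le5\big(\|Q'z\|^2+\|z_{S^c}\|^2\big).
\]
Consider the event that $\lambda_i\in[1/g,1]$ for $i\in S$ and $\lambda_i\in[1/(2g),1/g]$ for $i\notin S$. On this event $(g\theta^2/5)I\preceq\Sigma\preceq3gI$, so the variable inside the expectation in (\ref{angular}) is at least $(\theta^2/15)^{n/2}\ge\{(j+1)/(16n)\}^n$. For $\nu$ bounded above, the density of $\lambda_i$ is at least $c\nu\lambda^{\nu/2-1}$ on $(0,1]$. The event thus has probability at least
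\[
c^n\big(\nu e^{-\nu L}\big)^{n-k}\big(1-e^{-\nu L}\big)^k .
\]
As $n-k\le n-p+j$ and $L\ge1$, this proves (\ref{lower1}). For $1/(2L)\le\nu\le1/L$ the probability is at least $c^nL^{-(n-p+j)}$. This interval has prior mass at least $c\,3^{-p/2}L^{-\alpha}$, and (\ref{lower2}) follows.
\end{proof}

For a fixed sample, the choice $j=0$ in (\ref{lower2}) gives the exact order. Call $y$ \emph{generic} if no $y_i$ is zero and any set of observations that can be fitted exactly has linearly independent rows in $X$. This excludes only finitely many proper subspaces of $\R^n$. Let $\mathcal B$ be the family of sets $S$ of size $p$ with $\det X_S\ne0$, and let $\beta_S=X_S^{-1}y_S$ be the corresponding exact fits.

\begin{theorem}\label{ThFixed}
Fix $X$ and a generic $y$, and let $g\to\infty$.
\begin{enumerate}
\item[(i)] For fixed $\nu\ne p/(n-p)$ we have $m_g(y|\nu)\asymp g^{-\min\{p,\,\nu(n-p)\}/2}$. For $\nu=p/(n-p)$ we have $m_g(y|\nu)\asymp g^{-p/2}\log g$.
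\item[(ii)] $m_g(y)\asymp(\log g)^{-(n-p+\alpha)}$.
\item[(iii)] If $p\ge2$, the posterior law of $(\beta,\nu L)$ converges weakly to a product measure. Its first factor is supported on $\{\beta_S:S\in\mathcal B\}$, with masses proportional to
\[
\Big\{|\det X_S|\;\|X\beta_S\|^p\prod_{i\notin S}|y_i-x_i'\beta_S|\Big\}^{-1}.
\]
Its second factor has density proportional to $u^{n-p+\alpha-1}e^{-(n-p)u}(1-e^{-u})^p$ on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof constants may depend on $X$, $y$ and $\pi$, and in part (i) on $\nu$. Put $d=n-p$ and $b_S=Q_S^{-1}y_S$. We divide $\R^p$ according to which observations are nearly fitted, a device also used by \citet{GDB20}. By genericity there is $0<\rho\le\min_i|y_i|/2$ such that, for every $b$, the rows with $|r_i(b)|\le\rho$ are linearly independent. Assign $b$ to the first $S\in\mathcal B$, in some fixed order, that contains these rows. This partitions $\R^p$ into sets $R_S$. Each $R_S$ contains a neighbourhood of $b_S$, and on $R_S$ we have $|r_i|>\rho$ for all $i\notin S$.

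Let $F=f_{\nu,\sigma}(\rho)\le1/\rho$. Since
\begin{equation}\label{basis}
\int_{\R^p}\prod_{i\in S}f_{\nu,\sigma}(r_i)\,db=|\det Q_S|^{-1},
\end{equation}
the integral of the likelihood over $b$ is at most $CF^d$. Write $M=M_0+M_1$, where $M_0$ is the contribution of $\{\|b\|\le\rho\}$ if $\tau\le1$, and is zero otherwise. When $\|b\|\le\rho$, all the $|r_i|$ are at least $\rho$. When $\|b\|>\rho$ and $\tau\le1$, we have $\phi_\tau(b)\le C\tau$. Also $\phi_\tau\le\tau^{-p}$ always. Hence
\begin{equation}\label{dom}
M_0\le\ind\{\tau\le1\}F^n,\qquad M_1\le C\omega(\tau)F^d,\qquad\text{where }\omega(\tau)=\min\{\tau,\tau^{-p}\}.
\end{equation}

(i) For fixed $\nu$ we have $F\le C\min\{1,\sigma\}^\nu$. Splitting the integral at $\tau=1$ and $\tau=e^L$ yields
\[
m_g(y|\nu)\le Ce^{-\nu dL}\Big(1+\int_1^{e^L}\tau^{\nu d-p-1}\,d\tau\Big)+Ce^{-pL},
\]
which has the stated order. The lower bounds follow from Theorem \ref{ThLower}, unless $\nu d=p$. In that case fix $S\in\mathcal B$, take $e^{-L}\le\sigma\le1$, and restrict $b$ to the set where $|r_i|\le\sigma$ for all $i\in S$. This set is bounded uniformly in $\sigma$, and carries a fixed fraction of the integral (\ref{basis}). On it, $\phi_\tau(b)\ge c\tau^{-p}$ and $f_{\nu,\sigma}(r_i)\ge c\sigma^\nu$ for $i\notin S$. Thus $M\ge c\tau^{-p}\sigma^{\nu d}=ce^{-pL}$, and $m_g(y|\nu)\ge cLe^{-pL}$.

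(ii) The lower bound is (\ref{lower2}) with $j=0$. For the upper bound, the region $\sigma>e^{-L/2}$ contributes $O(e^{-pL/2})$ by (\ref{dom}). The region $\sigma\le e^{-L/2}$, $\nu>1$ contributes $O(e^{-L/2})$, because $M\le CF\le C\sigma$ there.

In the remaining region, $F\le C\nu\sigma^\nu$ and $\pi(\nu)\le C\nu^{\alpha-1}$. The contribution of $M_0$ is at most
\begin{equation}\label{M0}
C\int_0^1\nu^{n+\alpha-1}\int_0^{e^{-L}}\sigma^{n\nu-1}\,d\sigma\,d\nu=O\big(L^{-(n-1+\alpha)}\big).
\end{equation}
With $u=\nu L$, the contribution of $M_1$ is
\begin{equation}\label{M1}
L^{-(d+\alpha)}\int_0^{e^{L/2}}\!\!\int_0^L L^dM_1\big(y\,|\,\tau e^{-L},u/L\big)\;L^{\alpha-1}\pi(u/L)\,du\,\frac{d\tau}\tau .
\end{equation}
The integrand is at most $C\omega(\tau)u^{d+\alpha-1}e^{-u/2}$, which is integrable with respect to $du\,d\tau/\tau$. Since $n-1\ge d$, part (ii) follows.

(iii) If $p\ge2$, all the contributions other than (\ref{M1}) are $o(L^{-(d+\alpha)})$. Insert a bounded continuous function $h(b,u)$ in the integral defining $M_1$. A change of variables turns this integral into
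\begin{equation}\label{repr}
\sum_{S\in\mathcal B}|\det Q_S|^{-1}\,\E\Big[h(B_S,u)\,\phi_\tau(B_S)\,\ind\{B_S\in R_S^*\}\prod_{i\notin S}f_{\nu,\sigma}\big(r_i(B_S)\big)\Big].
\end{equation}
Here $B_S=b_S-Q_S^{-1}\sigma\epsilon_S$, and $R^*_S$ is $R_S$ with the ball $\{\|b\|\le\rho\}$ removed if $\tau\le1$. As $\|b_S\|\ge2\rho$, the set $R_S^*$ contains a neighbourhood of $b_S$.

Fix $\tau$ and $u$, and let $L\to\infty$ with $\sigma=\tau e^{-L}$ and $\nu=u/L$. By (\ref{density}), $Lf_{\nu,\sigma}(r)$ stays bounded on $|r|\ge\rho$ and tends to $ue^{-u}/(2|r|)$, locally uniformly in $r\neq0$. Moreover, for every $r>0$,
\[
P(|\sigma\epsilon_i|>r)=\{1+o(1)\}\frac{2c_\nu}\nu\Big(\frac\sigma r\Big)^\nu\longrightarrow e^{-u}.
\]
So a mass $(1-e^{-u})^p$ of the law of $B_S$ converges to $b_S$, and the rest escapes to infinity, where $\phi_\tau$ vanishes. Consequently, $L^d$ times (\ref{repr}) tends to
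\begin{equation}\label{limit}
\Big(\frac{ue^{-u}}2\Big)^d(1-e^{-u})^p\sum_{S\in\mathcal B}\frac{h(b_S,u)\,\phi_\tau(b_S)}{|\det Q_S|\prod_{i\notin S}|r_i(b_S)|}.
\end{equation}
Now apply dominated convergence in (\ref{M1}). The result follows because $\int\phi_\tau(b)\,d\tau/\tau\propto\|b\|^{-p}$, $\|b_S\|=\|X\beta_S\|$ and $|\det Q_S|\propto|\det X_S|$.
\end{proof}

For the Jeffreys-rule prior, the conclusion $Z_g(y)\to\infty$ is therefore sharpened to
\[
Z_g(y)\asymp g^{p/2}(\log g)^{-(n-p+1/2)}.
\]
Now compare two models with $1\le p_1<p_2<n$ covariates, whose priors for $\nu$ have the same $\alpha$. For almost every $y$, the Bayes factor in favour of the second satisfies
\begin{equation}\label{BF}
B_{21}\asymp(\log g)^{p_2-p_1}\longrightarrow\infty .
\end{equation}
Under normal errors, in contrast, $B_{21}\asymp g^{-(p_2-p_1)/2}\to0$. By part (i), $B_{21}$ also diverges for known $\nu$ when $\nu<p_1/(n-p_1)$.

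Part (ii), and hence (\ref{BF}), remain valid if an intercept has a flat prior, the other $p-1\ge1$ centred covariates have a $g$-prior, and the $y_i$ are also distinct. To see this, take the first column of $Q$ to be constant and let $\phi_\tau$ act on the remaining coordinates $\tilde b$ of $b$. For small $\rho$, the condition $\|\tilde b\|\le\rho$ allows at most one residual with $|r_i|\le\rho$. Defining $M_0$ by this condition, (\ref{dom}) holds with $CF^{n-1}$ in place of $F^n$ and with $\omega(\tau)=\min\{\tau,\tau^{1-p}\}$. The bound (\ref{M0}) becomes $O(L^{-(n-2+\alpha)})$, which suffices since $n-2\ge d$. The lower bound follows from Fatou's lemma, because the neighbourhoods of the $b_S$ alone make $\liminf L^dM$ at least (\ref{limit}) with $h=1$.

\section{Large samples}\label{SecLarge}

We next ask how large $g$ must be for these effects to appear. Let $n\to\infty$, and allow $p$, $g$ and the nonrandom full-rank design $X$ to depend on $n$. Write $P_0$ for the true law of $Y$, and assume that for some constant $K\ge1$
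\begin{equation}\label{D}
g\to\infty,\qquad\limsup\frac pn<1,\qquad P_0\text{ has a density bounded by }K^n,\qquad P_0\big(\|Y\|\le K\sqrt n\big)\to1 .
\end{equation}
The last two conditions hold if $Y$ is a vector of squared norm $O(n)$ plus independent errors from a fixed bounded density with finite variance. In particular, model (\ref{model}) need not be correct.

The following lemma supplies the upper bounds. For $0<\eta<(1-\limsup p/n)/3$, put $t=n-p-\lceil\eta n\rceil$. By the Cauchy--Binet formula, $\sum_{|S|=p}(\det Q_S)^2=1$. We may thus fix a set $S_*$ of $p$ rows with
\begin{equation}\label{Sstar}
|\det Q_{S_*}|^{-1}\le\binom np^{1/2}\le2^n .
\end{equation}

\begin{lemma}\label{LemUpper}
Assume (\ref{D}). There are constants $\rho\in(0,1)$ and $C$, depending only on $K$ and $\eta$, and sets $E_n$ with $P_0(E_n)\to1$, for which the following holds. Let $\bar M(\sigma,\nu)=\int_{E_n}M(y|\sigma,\nu)\,dP_0(y)$ and $F=f_{\nu,\sigma}(\rho)$. For large $n$ and all $\sigma,\nu>0$,
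\begin{align}
\bar M(\sigma,\nu)&\le C^n\min\{1,\tau^{-p}\}\,P(|\sigma\epsilon_1|>\rho)^t,\label{A}\\
\bar M(\sigma,\nu)&\le C^nF^t,\label{B}\\
\bar M(\sigma,\nu)&\le C^n\tau^{-p}F^{t-p}\qquad\text{if }t>p.\label{C}
\end{align}
\end{lemma}

\begin{proof}
A ball of radius $a\sqrt n$ in dimension $k\le n$ has volume at most $(2\pi e)^{n/2}a^k$, as is seen by integrating the $N_k(0,a^2I)$ density over it. Let $E_n$ be the set of $y$ such that $\|y\|\le K\sqrt n$ and, for every $b$, at least $t$ of the $|r_i(b)|$ exceed $\rho$.

Suppose that $\|y\|\le K\sqrt n$ but $y\notin E_n$. Then, for some set $I$ of size $p+\lceil\eta n\rceil$, the vector $y_I$ is within $\rho\sqrt n$ of the column space of $Q_I$. So the projection of $y$ on a subspace of dimension $\lceil\eta n\rceil$, determined by $I$, has norm at most $\rho\sqrt n$. Summing over $I$, such $y$ have probability at most $(4\pi eK^2\rho^\eta)^n$. We choose $\rho$ so that this tends to zero. Since the density of $P_0$ is at most $K^n$, it remains to bound $\int_{E_n}M\,dy$.

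For (\ref{A}), sum over the at most $2^n$ choices of a set $T$ of $t$ residuals exceeding $\rho$ in absolute value, and change variables from $y$ to $r=y-Qb$. For each $r$, the condition $\|Qb+r\|\le K\sqrt n$ confines $b$ to a ball of radius $K\sqrt n$, whose mass under $\phi_\tau$ is at most $\min\{1,C^n\tau^{-p}\}$. Integration over $r$ then gives $P(|\sigma\epsilon_1|>\rho)^t$.

For (\ref{B}), note that on $E_n$ the likelihood is at most $\sum_{|T|=t}F^t\prod_{i\notin T}f_{\nu,\sigma}(r_i)$. Integrate each $y_i$ with $i\notin T$ over $\R$, then $y_T$ over a ball of radius $K\sqrt n$, and finally $b$ against $\phi_\tau$.

For (\ref{C}), use sets $T$ of size $t-p$ disjoint from $S_*$, and bound $\phi_\tau$ by $\tau^{-p}$. Integrate each $y_i$ with $i\notin S_*\cup T$ over $\R$. Next integrate $b$, using (\ref{basis}) and (\ref{Sstar}). Finally, integrate $y_{S_*\cup T}$ over a ball of radius $K\sqrt n$.
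\end{proof}

Theorem \ref{ThLower} can now be shown to give the correct leading term, for every sequence of designs.

\begin{theorem}\label{ThPenalty}
Assume (\ref{D}) and $(p\log g)/n\to\infty$. Then, in $P_0$-probability,
\[
\frac{-\log m_g(Y|\nu)}{\frac12\min\{p,\,\nu(n-p)\}\log g}\to1\quad\text{for each fixed }\nu,
\qquad
\frac{-\log m_g(Y)}{\min\{\frac p2\log g,\ (n-p)\log\log g\}}\to1 .
\]
\end{theorem}

\begin{proof}
Let $\nu'>0$, possibly depending on $n$, be bounded above, with $\nu't$ bounded away from zero. By (\ref{tail}) and (\ref{A}), $\bar M(\sigma,\nu)\le C^n\min\{1,\tau^{-p}\}\min\{1,\sigma\}^{\nu't}$ for all $\nu\ge\nu'$. Splitting the integral at $\sigma=e^{-L}$ and $\sigma=1$ gives
\begin{equation}\label{U1}
\int_0^\infty\bar M(\sigma,\nu)\frac{d\sigma}\sigma\le C^nL\,e^{-\min\{p,\,\nu't\}L}\qquad(\nu\ge\nu').
\end{equation}
For large $n$ and $\sigma\le e^{-\eta L}$, we have $\log(\rho/\sigma)\ge\eta L/2$. Thus (\ref{A}), (\ref{B}) and (\ref{fbound}) give, uniformly in $\nu$,
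\begin{equation}\label{U2}
\int_{e^{-\eta L}}^\infty\bar M(\sigma,\nu)\frac{d\sigma}\sigma\le C^ne^{-(1-\eta)pL},
\qquad
\int_0^{e^{-\eta L}}\bar M(\sigma,\nu)\frac{d\sigma}\sigma\le C^nL^{-(t-1)} .
\end{equation}
By Markov's inequality, an integral of $M(Y|\sigma,\nu)$ is at most $2^n$ times the same integral of $\bar M$, with probability tending to one. So (\ref{U1}) with $\nu'=\nu$ bounds $m_g(Y|\nu)$ from above, and (\ref{U2}) bounds $m_g(Y)$ from above.

For the lower bounds, use Theorem \ref{ThLower} with $j=\lceil\eta n\rceil$, noting that $m_0(Y)\ge c^n$ on $E_n$. Both denominators in the statement are of larger order than $n+\log L$, so the factors $c^n$, $C^n$ and $L$ do not affect the limits. Also $\log L\sim\log\log g$, and for large $n$ both $t-1$ and $n-p+j+\alpha$ equal $(n-p)\{1+O(\eta)\}$. Letting $\eta\to0$ completes the proof.
\end{proof}

In particular, suppose that $p_1/n\to\gamma_1$ and $p_2/n\to\gamma_2$, with $0<\gamma_1<\gamma_2<1$. However slowly $g$ tends to infinity,
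\[
\log B_{21}=\{\gamma_2-\gamma_1+o_P(1)\}\,n\log\log g .
\]
The larger model is chosen even when the smaller one is correct. For known $\nu$, the larger model is chosen whenever $\gamma_1\ge\nu/(1+\nu)$.

The last result shows that the crossover in Theorem \ref{ThPenalty} is also a sharp threshold for inference within a single model.

\begin{theorem}\label{ThThreshold}
Assume (\ref{D}), and let $\Delta_n=(p\log g)/(2n\log\log g)$.
\begin{enumerate}
\item[(i)] If $\liminf\Delta_n>1$, there is $\eta>0$ such that, for every $\delta>0$, the posterior probability of
\[
\sigma<g^{-\eta/2}\quad\text{and}\quad\nu<\min\Big\{\delta,\frac p{n-p}\Big\}
\]
tends to one in $P_0$-probability.
\item[(ii)] Suppose that $\limsup\Delta_n<1$, and that $Y$ follows (\ref{model}) with $\|X\beta_0\|^2=O(n)$ and fixed parameters $\sigma_0>0$ and $2<\nu_0<\infty$. Then the posterior probability of every neighbourhood of $(\sigma_0,\nu_0)$ tends to one in $P_0$-probability.
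\end{enumerate}
\end{theorem}

\begin{proof}
Write $m_g(Y;\Theta)$ for the part of $m_g(Y)$ coming from $(\sigma,\nu)\in\Theta$. Inequalities involving $Y$ are understood to hold with probability tending to one. Note that $\Delta_n\sim pL/(n\log L)$.

(i) Theorem \ref{ThLower} with $j=\lceil\eta n\rceil$ gives $m_g(Y)\ge L^{-(1+2\eta)n}$. Put $\nu'=\min\{\delta,p/(n-p)\}$. By (\ref{U1}) and (\ref{U2}),
\[
m_g(Y;\sigma\ge e^{-\eta L})\le C^ne^{-(1-\eta)pL},\qquad
m_g(Y;\nu\ge\nu')\le C^nL\exp\Big(-\min\Big\{\delta t,\frac{pt}{n-p}\Big\}L\Big).
\]
Here $t/(n-p)=1-O(\eta)$, and $\delta tL$ is of larger order than $n\log L$. Since $\liminf pL/(n\log L)>1$, both bounds are $o(L^{-(1+2\eta)n})$ for a small enough $\eta$ that does not depend on $\delta$.

(ii) Choose $\eta$ so that $pL\le(1-3\eta)n\log L$ for large $n$. As $L\to\infty$, this implies $p=o(n)$. We first exclude small scales. We then use the envelope argument of \citet{W49}, together with a prior mass bound in the manner of \citet{S65}.

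\emph{Small scales.} Put $\sigma=\rho e^{-s}$ with $s\ge1$, so that $F\le C/s$ by (\ref{fbound}). For large $n$ we have $t-p\ge(1-2\eta)n+2$. Combining (\ref{B}) and (\ref{C}),
\[
\bar M(\sigma,\nu)\le C^ne^{-pL}s^{-2}e^{\psi(s)},\qquad\psi(s)=p\min\{s,L\}-(1-2\eta)n\log s .
\]
Fix $s_1>1$. The function $\psi$ is convex on $[s_1,L]$ and decreasing on $[L,\infty)$. For large $n$, both $\psi(s_1)$ and $\psi(L)$ are at most $-\eta n\log s_1$. With $\sigma_1=\rho e^{-s_1}$, it follows that
\[
m_g(Y;\sigma\le\sigma_1)\le(Cs_1^{-\eta})^ne^{-pL},
\]
where $C$ does not depend on $s_1$. Theorem \ref{ThLower} gives $m_g(Y)\ge c^ne^{-pL}$. We can therefore fix $s_1$ so that the posterior probability of $\sigma\le\sigma_1$ tends to zero.

\emph{The denominator.} Let $Qb_0=X\beta_0$, $e_i=Y_i-q_i'b_0$, $f_0=f_{\nu_0,\sigma_0}$ and $\ell_0=\prod_if_0(e_i)$. Differentiation of (\ref{density}) shows that, for small $\delta$, for $(\sigma,\nu)$ within $\delta$ of $(\sigma_0,\nu_0)$, and for all $x$ and $\mu$,
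\[
\log f_{\nu,\sigma}(x-\mu)\ge\log f_0(x)-C|\mu|-C\delta\{1+\log(1+|x|)\}.
\]
These values of $(\sigma,\nu)$ have prior mass at least $e^{-o(n)}$. For $b\in b_0+[-1,1]^p$ we have $\sum_i|q_i'(b-b_0)|\le\sqrt{np}=o(n)$. We also have $\phi_\tau(b)\ge e^{-pL-o(n)}$, because $\|b\|^2=O(n)$ and $g\to\infty$. By the law of large numbers, and since $\delta$ is arbitrary,
\begin{equation}\label{denominator}
m_g(Y)\ge\ell_0\,e^{-pL-\zeta n}\qquad\text{for every fixed }\zeta>0 .
\end{equation}

\emph{The remaining parameters.} Let $\Theta$ be the set $\{\sigma\ge\sigma_1\}$ with an open neighbourhood of $(\sigma_0,\nu_0)$ removed, and let $\bar\Theta$ be its closure in $[\sigma_1,\infty]\times[0,\infty]$. Extend $f_{\nu,\sigma}(x-\mu)$ to $(\mu,\sigma,\nu)\in[-\infty,\infty]\times\bar\Theta$ as follows. It is zero if $|\mu|=\infty$, $\sigma=\infty$ or $\nu=0$, and otherwise it is the normal density if $\nu=\infty$. For each $x$, the extension is continuous on this compact set and bounded by $1/\sigma_1$.

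Since $\sqrt{f_0}$ is integrable, the affinity $\int\{f_{\nu,\sigma}(x-\mu)f_0(x)\}^{1/2}dx$ is continuous. None of these functions equals $f_0$, so the affinity is at most $1-2\xi$ for some $\xi>0$. By uniform continuity and dominated convergence, we can partition $\R$ into $N$ intervals $J$, and $\Theta$ into finitely many sets $\Theta'$, so that every envelope
\[
\bar f_{J,\Theta'}(x)=\sup\{f_{\nu,\sigma}(x-\mu):\mu\in J,\ (\sigma,\nu)\in\Theta'\}
\]
satisfies $\int(\bar f_{J,\Theta'}f_0)^{1/2}\le1-\xi$. These partitions do not depend on $n$.

Let $J_i(b)$ be the interval containing $q_i'(b-b_0)$. The sequence $(J_1(b),\ldots,J_n(b))$ is determined by the signs of at most $Nn$ affine functions on $\R^p$. By the standard count of the faces of a hyperplane arrangement, it takes at most $\sum_{k\le p}2^k\binom{Nn}k\le(2eNn/p)^p=e^{o(n)}$ values. For each such value and each $\Theta'$, Markov's inequality applied to the square root gives
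\[
P_0\Big(\prod_{i\notin S_*}\frac{\bar f_{J_i,\Theta'}(e_i)}{f_0(e_i)}>e^{-\xi(n-p)}\Big)\le e^{\xi(n-p)/2}(1-\xi)^{n-p}\le e^{-\xi(n-p)/2}.
\]
By a union bound, simultaneously for all $b$ and all $(\sigma,\nu)\in\Theta$,
\[
\prod_{i\notin S_*}f_{\nu,\sigma}(r_i(b))\le e^{-\xi(n-p)}\prod_{i\notin S_*}f_0(e_i).
\]
Bound $\phi_\tau$ by $\tau^{-p}$, integrate over $b$ using (\ref{basis}) and (\ref{Sstar}), and then integrate over $\Theta$. This yields
\[
m_g(Y;\Theta)\le e^{-pL}\sigma_1^{-p}\binom np^{1/2}\frac{e^{-\xi(n-p)}\,\ell_0}{\prod_{i\in S_*}f_0(e_i)}=\ell_0\,e^{-pL-\xi n+o_P(n)},
\]
since $\sum_{i\in S_*}|\log f_0(e_i)|$ has expectation $O(p)$. Comparison with (\ref{denominator}), for $\zeta=\xi/2$, completes the proof.
\end{proof}

For $g=n$, the threshold lies at $p\sim2n\log\log n/\log n$, a vanishing fraction of the sample size. At the other extreme, let $p$ be fixed and $g=n^{an}$, so that $\Delta_n\to ap/2$. Under the true model in part (ii), the posterior is consistent if $0<a<2/p$ and collapses if $a>2/p$. With few covariates, therefore, even the very weak damping factor in (\ref{Zg}) is enough to conceal the impropriety.

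\section{Concluding remarks}\label{SecConclusion}

The bound $\nu>p/(n-p)$ of \citet{VS13} matters even when the posterior exists. Under the $g$-prior, it marks the point where the marginal likelihood stops penalizing additional covariates and begins to reward them. For the priors on $\nu$ considered here, the excluded range eventually carries all the posterior mass as $g$ grows, and Theorem \ref{ThThreshold} determines when this happens in large samples.

The threshold is asymptotic and involves an iterated logarithm. For instance, $2\log\log n/\log n$ still exceeds $1/2$ at $n=1000$, so it should not be read as a numerical rule for moderate samples. We have not treated the critical case $\Delta_n\to1$, hyperpriors on $g$, or the coverage of credible intervals.

The reversal in (\ref{BF}) is caused by scaling the prior for $\beta$ with $\sigma$. If instead $\beta\sim N_p(0,g(X'X)^{-1})$ independently of $\sigma$, then $g^{p/2}m_g(y)$ increases to a multiple of the normalizing constant under the prior $\sigma^{-1}\pi(\nu)$. For $n>p$ this is finite for almost every $y$ \citep[Theorem 1]{FS99}, and the usual order $g^{-p/2}$ is recovered. The preference of \citet{VS13} for the independence Jeffreys prior thus has a counterpart for vague normal priors on the regression coefficients.

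\end{document}
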